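# EXACT PENALTY FUNCTIONS AND THE LEAST NUMBER OF ARMIJO STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the least number of Armijo steps, in arbitrary directions, needed to minimize the weighted $\ell_1$ exact penalty function when its weights are multiplied by a large factor $\rho$. The problem has smooth equality constraints. The iterates start at a feasible point and stay near a regular nondegenerate minimum, where every tangent direction has nonzero curvature for some constraint. For almost all weights there are three possibilities. With one constraint the number is of order $\rho$. With several constraints it is bounded if some signed sum of the weighted constraint Hessians is indefinite on the tangent space. If all these sums are definite it is asymptotic to $T\sqrt\rho$, where $T$ is the time of a brachistochrone on the feasible set. In this last case an algorithm using only local derivatives halves the error every $O(\sqrt\rho)$ steps.

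**Key Words:** Nonlinear programming, exact penalty functions, Armijo rule, lower bounds, brachistochrone.

## I. Introduction

Lasserre [1] gives each constraint its own weight in the exact penalty function, and warns that weights far above the Lagrange multipliers may slow the convergence. His evidence is an experiment with one algorithm. We ask how much of such a loss is unavoidable. If the directions are chosen as well as possible, how many steps does the Armijo rule [2] impose? The answer involves the ratios of the weights and the curvature assumption (ii) of [1], which was introduced there for another purpose.

That curved constraints cause good steps to be rejected is the Maratos effect [3]. The usual remedies change the acceptance test or search along arcs (see [4], [5], [6]). Complexity and stepsize estimates are known for particular methods (see [7], [8]), and individual weights are studied in [9]. The closest work we know is that of Jarre [10], who bounds from below the number of segments of any polygonal descent path for a particular smooth function. We take from it the idea of counting steps without fixing an algorithm. Its model is different from ours, since the function need not decrease along an Armijo step.

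Section II gives the three growth laws, which are local results for equality constraints. Section III treats other norms of the constraints. Section IV contains the algorithm and an example. In the example, large weights proportional to the multipliers require about $\frac\pi2\sqrt{3\rho}$ steps, and three steps suffice once the smaller weight is raised to the larger.

## II. Armijo Steps and Curvature of the Constraints

We consider

$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)=0,\quad i=1,\dots,m,$$

where $f$ and the $h_i$ are $C^\infty$ on $R^n$ and $1\le m<n$.

### II.1. Notations and Definitions

Let $x^*$ be a local minimum, with $f(x^*)=0$. Let $H_i$ be the Hessian of $h_i$ at $x^*$, and $M$ the space orthogonal to the $\nabla h_i(x^*)$. Throughout we assume:

(i) the $\nabla h_i(x^*)$ are linearly independent;

(ii) for each nonzero $u\in M$, some $\langle u,H_iu\rangle$ is nonzero;

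(iii) the Hessian of the Lagrangian at $x^*$ is positive definite on $M$.

Fix $\alpha\in(0,1)$ and positive weights $c=(c_1,\dots,c_m)$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm, and put

$$g=(c_1h_1,\dots,c_mh_m),\qquad p(x)=f(x)+\rho\|g(x)\|,\qquad \varepsilon=\rho^{-1/2}.$$

The number $\rho$ is always large. With $Dp$ the directional derivative, we call $x\to y$ an *Armijo step* if

$$Dp(x,y-x)<0\quad\text{and}\quad p(y)-p(x)\le\alpha\,Dp(x,y-x).$$

These are exactly the steps that the Armijo rule accepts for some descent direction.

By (i), the orthogonal projection $z$ of $x-x^*$ on $M$ and the vector $v=g(x)$ are local coordinates. We write $x=\Phi(z,v)$ and $w=\rho v$. For a small fixed $r>0$ let

$$Z=\{z\in M: |z|\le r\},\qquad U=\Phi(Z\times\{\|v\|\le r\}),\qquad \varphi(z)=f(\Phi(z,0)).$$

The *starting point* is a feasible point $a=\Phi(z_0,0)\ne x^*$ sufficiently close to $x^*$, and $\Delta=f(a)$.

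**Definition.** $N(\rho)$ is the least number of Armijo steps that lead from $a$ to $x^*$ with all iterates in $U$.

For $\sigma\in\{-1,1\}^m$ let $g_\sigma=\sigma\cdot g$ and

$$Q_\sigma(z;\xi)=\tfrac12\langle u,\nabla^2g_\sigma(\Phi(z,0))u\rangle,\qquad u=\partial_z\Phi(z,0)\xi .$$

In particular $Q_\sigma(0;\xi)=\frac12\sum_i\sigma_ic_i\langle\xi,H_i\xi\rangle$. We call $c$ *definite* if each form $Q_\sigma(0;\cdot)$ is positive or negative definite on $M$. We call $c$ *indefinite* if one of these forms takes both signs. A vector $w$, or the corresponding point $x$, *has sign* $\sigma$ if $\sigma_iw_i>0$ for all $i$.

By (iii) we can choose $r$ so that $\varphi$ is strongly convex on $Z$ and $0\le\varphi\le1$. If $c$ is definite we also require the $Q_\sigma(z;\cdot)$ to be definite for $z\in Z$. We shall decrease $r$ once more in Lemma 2. On $U$ we have

$$p(x)=\varphi(z)+(1+O(1/\rho))\|w\|. \tag{1}$$

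Hence $p\ge0$ on $U$, and $\|w\|\le2$ where $p\le1$.

Let $\|\omega\|=1$ and $\varphi(z)\le P\le1$. The function $s\mapsto p(\Phi(z,s\omega/\rho))$, $0\le s\le\rho r$, has derivative $1+O(1/\rho)$, so it takes the value $P$ exactly once. We denote the corresponding point by $X(z,P,\omega)$. It is continuous in its arguments, and its coordinate $w$ is Lipschitz in $(z,P)$ uniformly in $\rho$.

Constants $C$, and those implied by $O(\cdot)$, never depend on $\rho$ or on the step considered.

### II.2. Two Lemmas

Let $x,y\in U$ have coordinates $(z,w)$ and $(z+\xi,w')$, with $p(x),p(y)\le1$. Put $F_\sigma=f+\rho g_\sigma$ and

$$\delta=p(x)-p(y),\qquad b=\|w'-w\|,$$

$$R_\sigma=F_\sigma(y)-F_\sigma(x)-\langle\nabla F_\sigma(x),y-x\rangle,\qquad \Theta_\sigma=R_\sigma+\|w'\|-\sigma\cdot w'.$$

We have $y-x=\partial_z\Phi(z,0)\xi+O(|\xi|^2+|\xi|/\rho+b/\rho)$. On the segment $[x,y]$ the Hessian of $F_\sigma$ is $\rho\nabla^2g_\sigma(\Phi(z,0))+O(1+\rho|\xi|)$. Taylor's formula gives

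$$R_\sigma=\rho Q_\sigma(z;\xi)+O\big(\rho|\xi|^3+|\xi|^2+b|\xi|+b^2/\rho\big), \tag{2}$$

with a constant that remains valid when $r$ is decreased.

**Lemma 1.** (a) If $x\to y$ is an Armijo step, there is $\sigma$ such that $\sigma\cdot w=\|w\|$ and $0<\delta+\Theta_\sigma\le\delta/\alpha$.

(b) Suppose that

$$0<\delta+\Theta_\sigma<\delta/\alpha, \tag{3}$$

which holds in particular if $\delta>0$ and $\Theta_\sigma=0$. If $x$ has sign $\sigma$, then $x\to y$ is an Armijo step. If $x=a$, then $y$ is reached in two Armijo steps.

*Proof.* $Dp(x,y-x)$ is the maximum of $\langle\nabla F_\sigma(x),y-x\rangle$ over the $\sigma$ with $\sigma\cdot w=\|w\|$. For these $\sigma$ we have $F_\sigma(x)=p(x)$, so

$$\langle\nabla F_\sigma(x),y-x\rangle=-(\delta+\Theta_\sigma).$$

This proves (a) and the first part of (b).

Since $\nabla\varphi(z_0)\ne0$, there is $u_0$ with $Dg(a)u_0=0$ and $\langle\nabla f(a),u_0\rangle<0$. Add to it a small positive multiple of a solution of $Dg(a)u_1=\sigma$. The resulting $u$ satisfies $Dp(a,u)<0$. For small $t>0$, $a\to a+tu$ is an Armijo step to a point of sign $\sigma$. By continuity (3) still holds with this point in place of $a$. Q.E.D.

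**Lemma 2.** If $c$ is definite and $r$ is small, every Armijo step in $U$ with $p(x)\le1$ satisfies $|\xi|=O(\varepsilon)$.

*Proof.* Lemma 1(a) gives $R_\sigma=O(1)$ for some $\sigma$. By (2), $|R_\sigma|\ge(C^{-1}-Cr)\rho|\xi|^2-O(1)$. Take $r<1/(2C^2)$. Q.E.D.

### II.3. Theorem 1 (One constraint)

Let $m=1$. By (ii) we may suppose, changing the sign of $h_1$ if necessary, that $Q_1$ is a Riemannian metric on $Z$. In this metric let $d$ be the distance from $z_0$ to $0$, and $G$ the maximum norm of the gradient of $\varphi$ on $\{\varphi\le\Delta\}$. Then

$$\frac{\alpha d^2}{\Delta+\alpha Gd}\le\liminf_{\rho\to\infty}\frac{N(\rho)}\rho\le\limsup_{\rho\to\infty}\frac{N(\rho)}\rho\le\frac{\alpha d^2}{(1-\alpha)\Delta}.$$

*Proof.* Consider one step in a sequence of $N$ Armijo steps from $a$ to $x^*$, with $\sigma$ as in Lemma 1(a). Since $\delta+\Theta_\sigma=R_\sigma-\sigma(w'-w)+f(x)-f(y)$, we have

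$$|\sigma R_\sigma-(w'-w)|\le\delta/\alpha+|f(y)-f(x)|.$$

Let $\ell$ be the Riemannian length of $[z,z+\xi]$. By (2) and Lemma 2,

$$\sigma R_\sigma=\rho\ell^2+O(\varepsilon)(\rho\ell^2+b).$$

By (1) and convexity, the segment lies in $\{\varphi\le\Delta\}$. Hence

$$|f(y)-f(x)|\le G\ell+O((\ell+b)/\rho).$$

With $A=\delta/\alpha+G\ell$ we obtain

$$|\rho\ell^2-(w'-w)|\le A+O(\varepsilon)(A+\rho\ell^2+b).$$

This implies first that $b\le2(A+\rho\ell^2)$, and then that

$$(1-C\varepsilon)\rho\ell^2\le w'-w+(1+C\varepsilon)A. \tag{4}$$

Add (4) over all the steps. The terms $w'-w$ add up to $0$ and the $\delta$ to $\Delta$. If $L=\sum\ell$, the Cauchy–Schwarz inequality gives

$$\frac N\rho\ge(1-O(\varepsilon))\frac{L^2}{\Delta/\alpha+GL}.$$

The last fraction increases with $L$, and $L\ge d$. This is the lower bound.

For the upper bound let $\chi:[0,1]\to Z$ be the minimizing geodesic from $z_0$ to $0$. The Riemannian Hessian of $\varphi$ is positive definite near $0$, so $\varphi(\chi(t))<(1-t)\Delta$ for $0<t<1$. Take $\theta>\alpha d^2/((1-\alpha)\Delta)$, $N=\lceil\theta\rho\rceil$ and

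$$x_k=X\big(\chi(k/N),\,(1-k/N)\Delta,\,1\big),\qquad 0\le k\le N.$$

The intermediate points have sign $1$. For each step, $\xi$ and $b$ are $O(1/\rho)$, $\delta=\Delta/N$, and (2) gives $\Theta_1=\rho d^2/N^2+O(\rho^{-2})$. Thus $\Theta_1/\delta$ tends uniformly to $d^2/(\theta\Delta)$, which lies in $(0,1/\alpha-1)$. By Lemma 1(b), $N(\rho)\le N+1$. Q.E.D.

*Note.* The ratio of the two bounds tends to $1$ as $\alpha\to0$.

### II.4. Theorem 2 (Several constraints, definite weights)

Let $m\ge2$ and let $c$ be definite. Let $S$ be the set of $\sigma$ for which $Q_\sigma$ is negative definite. It contains exactly one vector of each pair $\pm\sigma$. Put

$$E_\sigma(z)=\{\xi:|Q_\sigma(z;\xi)|\le1\},\qquad K(z)=\operatorname{conv}\bigcup_{\sigma,\tau\in S,\ \sigma\ne\tau}\tfrac12\big(E_\sigma(z)+E_\tau(z)\big),$$

and $V(z)=\max\{\Delta-\varphi(z),0\}$. Let $T$ be the infimum of the durations of the Lipschitz curves in $Z$ that go from $z_0$ to $0$ and satisfy almost everywhere

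$$\dot z\in\Gamma(z):=\sqrt{2V(z)}\;K(z). \tag{5}$$

Then $0<T<\infty$ and, for every $\alpha\in(0,1)$,

$$\lim_{\rho\to\infty}N(\rho)/\sqrt\rho=T.$$

*Note.* $\sqrt{2V}$ is the speed of a particle released at $a$ in the potential $f$. So $T$ is the time of the brachistochrone, with lengths measured by the unit balls $K(z)$. The penalty term plays the role of the kinetic energy.

*Proof.* Clearly $T>0$. By convexity and smoothness,

$$s\Delta\le V((1-s)z_0)\le Cs,\qquad0\le s\le1. \tag{6}$$

Hence $(1-\theta t^2)z_0$ satisfies (5) for small $\theta>0$, and $T<\infty$.

**(a) Lower bound.** Take shortest sequences $x_0,\dots,x_N$ for values $\rho\to\infty$ such that $\varepsilon N\to T_1<\infty$. We must show $T\le T_1$. Let $\sigma^k$ be given by Lemma 1(a) for step $k$, choose $\sigma^N$ arbitrarily, and put $e_k=\delta_k+\varepsilon$. By (2) and the two lemmas,

$$-\rho Q_{\sigma^k}(z_k;\xi_k)=\big(\|w_{k+1}\|-\sigma^k\cdot w_{k+1}\big)+O(e_k).$$

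The term in parentheses is nonnegative, and it vanishes if $\sigma^{k+1}=\sigma^k$. By (1) and Lemma 2 it is at most $2V(z_k)+O(\varepsilon)$. We can therefore write

$$\xi_k=\varepsilon\eta_k+O(\varepsilon\sqrt{e_k}),\qquad\eta_k\in\sqrt{2V(z_k)}\,E_{\sigma^k}(z_k),$$

with $\eta_k=0$ unless $\sigma^k\in S$ and $\sigma^{k+1}\ne\sigma^k$.

If $\eta_k$ and $\eta_{k+1}$ are both nonzero, then $\sigma^k$ and $\sigma^{k+1}$ are distinct elements of $S$. So in every case $\frac12(\eta_k+\eta_{k+1})$ is within $O(\sqrt\varepsilon)$ of $\Gamma(z_k)$. The errors are negligible, because

$$\varepsilon\sum_k\sqrt{e_k}\le\varepsilon\sqrt{N(\Delta+N\varepsilon)}=O(\sqrt\varepsilon).$$

Interpolate linearly with $z_k$ at time $k\varepsilon$, and extend by $0$. By Lemma 2 these curves are uniformly Lipschitz. A subsequence converges uniformly to a curve with $z(0)=z_0$ and $z(T_1)=0$. Grouping the steps in pairs and passing to the limit, we get for $\nu\in M$ and $t<t'$

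$$\langle\nu,z(t')-z(t)\rangle\le\int_t^{t'}\max_{\eta\in\Gamma(z(s))}\langle\nu,\eta\rangle\,ds.$$

Since $\Gamma$ is continuous with compact convex values, (5) holds wherever $z$ is differentiable. Hence $T\le T_1$.

**(b) Construction of one step.** Fix $\beta\in(0,1)$ and distinct $\sigma,\tau\in S$. Suppose that $\sigma\cdot w=\|w\|$, $z+\xi\in Z$ and $P<p(x)\le1$. Suppose also that $W=P-\varphi(z+\xi)$ is positive and satisfies

$$\beta\|w\|\le W,\qquad\beta W\le\rho|Q_\sigma(z;\xi)|\le(2-\beta)W. \tag{7}$$

We claim that, for $\rho$ beyond a bound depending on $\beta$, some $y=X(z+\xi,P,\omega)$ of sign $\tau$ has $\Theta_\sigma=0$.

Indeed $|\xi|=O(\varepsilon\sqrt W)$ and $b=O(W)$, so (1) and (2) give

$$\Theta_\sigma=(1-\sigma\cdot\omega)W-\rho|Q_\sigma(z;\xi)|+O(\varepsilon W).$$

The $\omega$ of sign $\tau$ with $\|\omega\|=1$ form a convex set. Since $\tau\ne\pm\sigma$, the function $1-\sigma\cdot\omega$ takes on this set every value in $(0,2)$. The values $\beta/2$ and $2-\beta/2$ give opposite signs to $\Theta_\sigma$. The claim follows by continuity.

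**(c) Leaving the starting point.** We now choose increments $\xi_k$. Each is labelled by an element of $S$, and consecutive labels must differ. For $s,\theta\in(0,1)$ let

$$N_0=\lceil\sqrt{\rho s/\theta}\,\rceil,\qquad z_k=(1-sk^2/N_0^2)z_0,\quad0\le k\le N_0,$$

with two labels used alternately. By (6), the ratio $\rho|Q_\sigma(z_k;\xi_k)|/V(z_{k+1})$ lies between $C^{-1}\rho s/N_0^2$ and $C\rho s/N_0^2$, where $C$ is independent of $s$ and $\theta$. Also $\rho s/N_0^2\to\theta$. We fix $\theta<1/(2C)$, so that for large $\rho$ the ratio lies between a positive constant and $1$.

**(d) Following a curve.** This is the usual chattering approximation of optimal control. Let $T'>T$, and take a solution of (5) from $z_0$ to $0$ of duration less than $T'$. It stays in $\{\varphi\le\Delta\}$, since its velocity is zero outside. On this set

$$V((1-s)z)\ge\max\{V(z),s\Delta\},\qquad K(z)\subset(1+O(s))K((1-s)z).$$

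Multiply the curve by $1-s$ and slow it by a factor $1+O(s)$. We obtain a solution of (5) from $(1-s)z_0$ to $0$, in the interior of $Z$, along which $V\ge s\Delta$. Let $T_2$ be its duration. Fix $s$ small and $q>1$ so that

$$\sqrt{s/\theta}+q^2T_2<T'.$$

Cut this solution into pieces of small duration $t_*$. Along it $\Gamma$ is uniformly continuous and contains a fixed ball about $0$. So the displacement of a piece starting at $\bar z$ lies in $qt_*\Gamma(\bar z)$. It is therefore a finite sum $\sum_jt_j(\eta_j+\eta_j')/2$, where $t_j>0$, $\sum_j t_j=q^2t_*$, and

$$|Q_\sigma(\bar z;\eta_j)|\le2V(\bar z)/q^2,\qquad|Q_\tau(\bar z;\eta_j')|\le2V(\bar z)/q^2$$

for distinct $\sigma,\tau\in S$ depending on $j$. Replace the piece by the broken line with these sides. If necessary, add a small vector to $\eta_j$ and subtract it from $\eta_j'$ to make both nonzero. For small $t_*$, every point $z$ of side $j$ satisfies

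$$0<|Q_\sigma(z;\eta_j)|<2V(z),\qquad0<|Q_\tau(z;\eta_j')|<2V(z). \tag{8}$$

The whole broken line has finitely many sides and does not depend on $\rho$. Cover side $j$ by $N_j=\lceil t_j/(2\varepsilon)\rceil$ pairs of increments $t_j\eta_j/(2N_j)$ and $t_j\eta_j'/(2N_j)$, labelled $\sigma$ and $\tau$. On each side, begin with a label different from the last one used. Together with (c), this gives $N\le T'\sqrt\rho+O(1)$ increments leading exactly to $z_N=0$.

**(e) Upper bound.** Put $P_k=\Delta-k\delta$, where $\delta>0$ is so small that $N\delta\le\varepsilon\min_{k\ge1}V(z_k)$. Then

$$P_{k+1}-\varphi(z_{k+1})=(1+O(\varepsilon))V(z_{k+1}).$$

A point $X(z_k,P_k,\omega)$ has $\|w\|\le2V(z_k)=O(V(z_{k+1}))$. By (c), (8) and compactness, (7) holds for every increment with a $\beta$ independent of $\rho$.

Starting from $a$, part (b) now gives successive points $x_k=X(z_k,P_k,\omega_k)$. The sign of each is the label of the next increment, and the sign of $x_N$ is any element of $S$ other than the last label. Every step satisfies (3). So does the final step $x_N\to x^*$, for which $\xi=0$, $\Theta=O(1/\rho)$ and the decrease tends to $\Delta$. By Lemma 1(b), $N(\rho)\le N+2$. Since $T'>T$ was arbitrary, the theorem follows. Q.E.D.

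### II.5. Theorem 3 (Indefinite weights)

If $c$ is indefinite, there are constants $N_*$ and $\rho_*$ such that $N(\rho)\le N_*$ for all $\rho\ge\rho_*$ and all feasible $a$ in a neighborhood of $x^*$.

*Proof.* Let $B=Q_\sigma(0;\cdot)$ be indefinite, and let $A(\zeta)=\frac12\langle\zeta,\nabla^2\varphi(0)\zeta\rangle$. The space $M$ has a basis of vectors $\nu_l$ with $B(\nu_l)=0$ and $\nabla B(\nu_l)\ne0$. To see this, diagonalize $B$. The vectors $e_i\pm e_j$ with $B(e_i)=1$ and $B(e_j)=-1$, together with their translates by the kernel, span $M$.

Fix $\bar\zeta_0$ with $A(\bar\zeta_0)=1$. A small multiple of some $\nu_l$ leads from $\bar\zeta_0$ into the open ellipsoid $\{A<1\}$. Within it we can continue to $0$ along a broken line with sides parallel to the $\nu_l$. Adding short excursions if needed, we use every $\nu_l$. Call the vertices $\bar\zeta_0,\dots,\bar\zeta_I=0$ and the nonzero sides $\bar\xi_j$. With the endpoints fixed, consider

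$$\Psi(\zeta_1,\dots,\zeta_{I-1})=\big(B(\zeta_{j+1}-\zeta_j)\big)_{0\le j<I}.$$

This map vanishes at our broken line. A linear relation between the rows of its derivative there reads

$$\mu_{j-1}\nabla B(\bar\xi_{j-1})=\mu_j\nabla B(\bar\xi_j),\qquad0<j<I.$$

A nontrivial relation would make all the $\nabla B(\nu_l)$ parallel, whereas $B$ has rank at least $2$. So the derivative is onto, and $\Psi$ has a continuous right inverse $\psi$ on a small closed ball $D\subset R^I$ about $0$. We may assume $A(\psi_j)\le1-2\beta$ on $D$, for some $\beta>0$.

Let $z_0=t\zeta_0$, where $A(\zeta_0)=1$, $\zeta_0$ is near $\bar\zeta_0$ and $t>0$ is small. Then $\Delta=t^2(1+O(t))$. For $\eta\in D$ put $x_0=a$, $x_I=x^*$ and

$$x_j=X\big(t\psi_j(\eta),\,(1-\beta j/I)\Delta,\,\sigma/m\big),\qquad0<j<I.$$

These intermediate points are well defined and have sign $\sigma$, and $p(x_j)$ is strictly decreasing. For step $j$ we have $\xi=O(t)$, $b=O(t^2)$ and $\Theta_\sigma=R_\sigma$. By (2),

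$$\Theta_\sigma/(\rho t^2)=\eta_j+O(|\zeta_0-\bar\zeta_0|+t+1/\rho),$$

uniformly on $D$. When the error is small enough, Brouwer's theorem gives $\eta\in D$ for which all $I$ of these numbers vanish. Lemma 1(b) gives $N(\rho)\le I+1$. Finitely many neighborhoods of points $\bar\zeta_0$ cover $\{A=1\}$, so the bound is uniform. Q.E.D.

### II.6. Other Results

**Proposition 1.** Almost every $c$ is definite or indefinite.

*Proof.* Let $\Lambda$ be the convex cone of $\mu\in R^m$ such that $\sum\mu_iH_i$ is positive semidefinite on $M$. For nonzero $u\in M$, the linear function $\mu\mapsto\sum\mu_i\langle u,H_iu\rangle$ is nonnegative on $\Lambda$, and by (ii) it is not identically zero. So it is positive on the interior of $\Lambda$. If $c$ is neither definite nor indefinite, some vector $(\sigma_ic_i)_i$ must therefore lie on the boundary of $\Lambda$, which has measure zero. Q.E.D.

**Proposition 2.** Let $c$ be definite. There is $k>0$ such that going from $a$ to any point with $|z|\le|z_0|/2$ takes at least $k\sqrt\rho$ Armijo steps in $U$, and at least $k\rho$ if $m=1$.

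*Proof.* The first bound follows from Lemma 2. For the second, add (4) as before. Now $\sum(w'-w)\le2$, $\sum\delta\le\Delta$, and $L$ is bounded away from $0$. Q.E.D.

*Note.* Proposition 2 applies to the implementable algorithm of [1] with $0<\alpha<1$. That algorithm replaces $Dp$ by a majorant $\widetilde Dp$, in which the nearly satisfied constraints are treated as satisfied, and minimizes $\widetilde Dp$ on the unit cube. If all constraints are so treated, the minimizer satisfies $Dg(x)u=0$ for large $\rho$, since otherwise projecting on this subspace and rescaling would improve it. Then $\widetilde Dp=Dp$. In the other case (i) gives $-C\rho\le Dp\le\widetilde Dp\le-\rho/C$. So its steps are Armijo steps for the constant $\alpha/C^2$.

*Note.* Adjoining to a problem with one constraint a new variable and the constraint $x_{n+1}=0$ changes the order of $N(\rho)$ from $\rho$ to $\sqrt\rho$.

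Active inequality constraints are not covered by our theorems, and they can behave differently. Suppose the feasible set is convex and $f$ is convex quadratic, as in the example of [1]. Then $p=f$ on $[a,x^*]$, and one step suffices when $\alpha\le1/2$, whatever the weights.

## III. Generalization

### III.1. Definitions

In this section only, $\|\cdot\|$ is any norm on $R^m$. Let $\mathcal E$ be the closure of the set of extreme points of the dual unit ball. It is also the closure of the set of gradients of the norm at its points of differentiability ([11], Theorem 18.6 and Corollary 25.1.3). We define $Q_\sigma$ and $\Theta_\sigma$ for $\sigma\in\mathcal E$ by the same formulas as before.

### III.2. Results

**Proposition 3.** (a) If $Q_\sigma(0;\cdot)$ is definite for all $\sigma\in\mathcal E$, then $\liminf N(\rho)/\sqrt\rho>0$.

(b) If it is indefinite for some $\sigma\in\mathcal E$, the conclusion of Theorem 3 holds.

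(c) For the Euclidean norm and $m\ge2$, $N(\rho)\le2$ for each starting point and all sufficiently large $\rho$.

*Proof.* Formulas (1) and (2) are unchanged. The maximum defining $Dp$ is taken over a face of the dual ball, so it is attained in $\mathcal E$. Lemma 1(a) follows, and so does Lemma 2 by compactness of $\mathcal E$. This gives (a).

Let the norm have gradient $\sigma$ at a unit vector $\omega$. Read "has sign $\sigma$" as "$w$ is a positive multiple of $\omega$". Lemma 1(b) remains true if the short first step is taken to $\Phi(z_0-t\nabla\varphi(z_0),ts\omega)$, with $s>0$ small and then $t>0$ small.

Indefiniteness is an open condition, so in (b) we can take $\sigma$ to be such a gradient. The proof of Theorem 3 then applies with $\omega$ in place of $\sigma/m$.

For (c) let $u=x^*-a$. Then $Dg(a)u=-\frac12\nabla^2g(x^*)[u,u]+O(|u|^3)$. This is nonzero by (ii), since $u/|u|$ is close to $M$. As the unit sphere is connected, for large $\rho$ some unit $\sigma$ satisfies

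$$\langle\nabla f(a),u\rangle+\rho\,\sigma\cdot Dg(a)u=-\Delta.$$

This says that $\Theta_\sigma=0$ for the pair $a,x^*$, and Lemma 1(b) applies. Q.E.D.

## IV. The Algorithm

The sequences constructed so far use knowledge of $x^*$. We now show that the order $\sqrt\rho$ is attained using only first and second derivatives at the current point. The penalty term is used as a kinetic energy with friction, in the spirit of the heavy ball method of Polyak [12].

We return to the $\ell_1$ norm, with $m\ge2$ and $c$ definite. The set $S$ can be read from the derivatives at $a$. Choose distinct $\sigma,\tau\in S$. Since $\tau\ne\pm\sigma$, there are vectors $\omega_\sigma$ and $\omega_\tau$ of norm $1$ and of signs $\sigma$ and $\tau$, with $\tau\cdot\omega_\sigma=\sigma\cdot\omega_\tau=0$.

### IV.1. The Algorithm

Step 0: Set $x=a$.

Step 1: Let $J=Dg(x)$ and $w=\rho g(x)$. Let $e$ minimize $\langle\nabla f(x),e\rangle$ subject to $Je=0$, $|e|=1$. Set

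$$\gamma=-\langle\nabla f(x),e\rangle,\qquad q=\tfrac12\nabla^2g(x)[e,e]\in R^m,\qquad\kappa=-\sigma\cdot q.$$

Step 2: Let $\ell$ be the positive root of $\rho\kappa\ell^2=(1-\varepsilon)\|w\|+\gamma\ell/2$, and let $W=\rho\kappa\ell^2$.

Step 3: Replace $x$ by

$$y=x+\ell e+J^{T}(JJ^{T})^{-1}\big((W\omega_\tau-w)/\rho-\ell^2q\big).$$

Exchange $\sigma$ and $\tau$, and go to Step 1.

### IV.2. Convergence

**Proposition 4.** For feasible $a\ne x^*$ near $x^*$ and large $\rho$, the iterates $x_k$ are well defined and stay in $U$. Every step after the first is an Armijo step, and the first can be replaced by two. Moreover $p(x_{j+i})\le p(x_j)/2$ whenever $i\ge C\sqrt\rho$, with $C$ independent of $a$, $\rho$ and $j$.

*Proof.* Suppose that $x\in U$, $p(x)\le\Delta$, and either $x=a$ or $x$ has sign $\sigma$. By (1), $x$ is close to $x^*$, so $\kappa$ lies between two positive constants. The function $\gamma$ is Lipschitz, and on the feasible set it is comparable to $|z|$. Hence

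$$C^{-1}\sqrt{p(x)}\le\gamma+\sqrt{\|w\|}\le C\sqrt{p(x)}. \tag{9}$$

The root $\ell$ therefore exists, and

$$\ell=\varepsilon\sqrt{W/\kappa},\qquad\|w\|\le2W,\qquad W=O(p(x)).$$

Thus $y-x=\ell e+O(\ell^2)$ and $y\in U$. Taylor's formula gives

$$w'=W\omega_\tau+O(\varepsilon W^{3/2}),$$

so $y$ has sign $\tau$. Both $f(y)-f(x)$ and $\langle\nabla f(x),y-x\rangle$ equal $-\gamma\ell+O(\varepsilon^2W)$. Also $\rho\,\sigma\cdot J(y-x)=W-\|w\|$. It follows that $\delta$ and $\delta+\Theta_\sigma$ are both of the form

$$\gamma\ell/2+\varepsilon\|w\|+O\big(\varepsilon W(\sqrt W+\varepsilon)\big).$$

The main term is at least $\varepsilon W$. For small $\Delta$ and large $\rho$ we obtain (3), and $\delta\ge\varepsilon W/2\ge\varepsilon\|w\|/4$. Induction and Lemma 1(b) prove the first two assertions.

Put $s_k=\sqrt{\|w_k\|}$ and $p_k=p(x_k)$. The equation of Step 2 gives

$$\sqrt W\ge\sqrt{1-\varepsilon}\,s_k+\varepsilon\gamma/(4\sqrt\kappa),$$

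and $s_{k+1}=(1+O(\varepsilon))\sqrt W$. Using (9), we have

$$s_{k+1}-s_k\ge\varepsilon\big(C^{-1}\sqrt{p_k}-Cs_k\big),\qquad p_k-p_{k+1}\ge\varepsilon s_k^2/4.$$

Add the first inequality for $j\le k<j+i$. Bound $\sum s_k$ by the second and the Cauchy–Schwarz inequality. Since $s_{j+i}\le\sqrt{2p_j}$, this gives

$$C^{-1}i\varepsilon\sqrt{p_{j+i}}\le\big(\sqrt2+2C\sqrt{i\varepsilon}\big)\sqrt{p_j}.$$

So $p_{j+i}\le p_j/2$ as soon as $i\varepsilon$ exceeds a constant. Q.E.D.

By Proposition 2, the order $\sqrt\rho$ cannot be improved.

### IV.3. An Example

In $R^4$, with subscripts on $x$ now denoting components, let

$$h_1=x_3-x_1^2-x_2^2,\qquad h_2=x_4-2x_1^2+2x_2^2,\qquad f=\tfrac12(x_1^2+x_2^2)-4h_1-h_2.$$

The solution is $x^*=0$, its multipliers are $(4,1)$, and (i)–(iii) hold. Here $z=(x_1,x_2)$ and $\varphi=|z|^2/2$. We start from $a=(t,t,2t^2,0)$, with $t>0$ small.

(a) Take the weights $(4\rho,\rho)$, proportional to the multipliers. They are definite, and the two negative forms are $-(6\xi_1^2+2\xi_2^2)$ and $-(2\xi_1^2+6\xi_2^2)$. At a unit vector $\nu$ the support function of $K$ is

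$$\tfrac12\sqrt{\nu_1^2/6+\nu_2^2/2}+\tfrac12\sqrt{\nu_1^2/2+\nu_2^2/6}\le1/\sqrt3,$$

with equality on the diagonals. So the fastest curve is radial, and

$$T=\sqrt3\int_0^{|z_0|}\frac{ds}{\sqrt{|z_0|^2-s^2}},\qquad N(\rho)\sim\frac\pi2\sqrt{3\rho}.$$

(b) Take the equal weights $(4\rho,4\rho)$. For $\sigma=(1,1)$ we have exactly

$$R_\sigma=-(12\rho-\tfrac{13}2)\xi_1^2+(4\rho+\tfrac52)\xi_2^2.$$

This vanishes in two directions $(1,\pm\mu)$, where $\mu\to\sqrt3$. Let $\hat z=\frac t2(1-1/\mu)(1,-\mu)$. Then $z_0-\hat z$ is parallel to $(1,\mu)$, and $\varphi(\hat z)<\Delta$ for large $\rho$. For $\varphi(\hat z)<P<\Delta$, both steps of

$$a\to X(\hat z,P,\sigma/2)\to x^*$$

have $\delta>0$ and $\Theta_\sigma=0$. By Lemma 1(b), $N(\rho)\le3$.

Thus the least number of steps is not monotone in the weights. A single coefficient can be better, by an unbounded factor, than smaller coefficients proportional to the multipliers.
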